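# Fully Trimmed Frank-Wolfe: Sparsity Determines the Oracle Complexity of Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex optimization over a set accessed through a linear minimization oracle (LMO), subject to affine constraints that hold deterministically or almost surely. Trimmed Frank-Wolfe methods skip many LMO calls in experiments, but no saving has been proved for them. We determine how many calls are needed, up to logarithmic factors, for every set of oracle answers and every family of constraint matrices. The answer is an approximate Carathéodory number: the number of oracle answers needed just to represent an approximate solution. One deterministic algorithm attains this number without knowing it and without Slater's condition. Applied to a sample, it satisfies all but a fraction $\beta$ of the constraints to a prescribed tolerance, at an LMO cost polylogarithmic in $1/\beta$. For sampled scalar constraints, the LMO complexity falls to $\tilde O(\epsilon^{-1})$, from $O(\epsilon^{-4})$ for the existing trimmed method and $O(\epsilon^{-2})$ for mega-batch methods. The theorem also gives bounds for totally unimodular systems and systems of bounded VC dimension.

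## I. Introduction

This paper concerns the two templates

$$
(\mathcal P)\quad \min_{x\in\mathcal C} f(x)\ \text{ s.t. } Gx\in\mathcal X,
\qquad
(\mathcal P^+)\quad \min_{x\in\mathcal C} f(x)\ \text{ s.t. } G(\xi)x\in\mathcal X(\xi)\ \text{ a.s.}
$$

Here $f(x)=\mathbb E f(x,\xi)$ is smooth and convex, $\mathcal C\subset\mathbb R^m$ is convex and compact, and the constraint matrices have $n$ rows. The set $\mathcal C$ is available only through an LMO, whose answers we call *atoms*.

A typical example is the semidefinite relaxation of $k$-means clustering. There $\mathcal C$ is a trace-bounded semidefinite cone, each LMO call is an eigenvector computation, and every matrix entry carries a sign constraint. The relaxation of sparsest cut is similar, with cubically many triangle inequalities.

Akhtar and Rajawat [1] solve $\mathcal P$ with $O(\epsilon^{-2})$ LMO calls and $\mathcal P^+$ with $O(\epsilon^{-4})$ calls. Since these calls dominate their running time, they introduce *trimming*, which reuses the last atom while the search direction changes little. They observe substantial savings but leave the LMO complexity of trimming unquantified. They also measure the mean violation, although $\mathcal P^+$ asks for feasibility with probability one.

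How many calls can be trimmed? There is one evident limit. The output is assembled from atoms, so if every approximate solution needs $s$ atoms, then $s$ calls are necessary. Finding a sparse solution could be much harder than representing it, because the solution is unknown and the oracle reveals only extreme points. We prove that it is not harder, up to logarithms, in any geometry.

### A. Related Work

*1) FW with affine constraints.* Smoothing-based Frank-Wolfe (FW) methods appear in [1]–[5]; Table I compares those for $\mathcal P^+$. Methods for nonsmooth constraints and saddle points also use $O(\epsilon^{-2})$ calls [6], [7]. The standard lower bounds [8], [9] are sparsity arguments on a simplex. They leave open what happens for other atoms or for restricted constraint matrices.

*2) FW with reduced LMO calls.* Lazy methods [10] search a cache before calling the oracle. Like trimming, they retain the worst-case order of the underlying method.

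*3) Sparse approximation.* Maurey's sampling argument [11] has algorithmic versions in $\ell_p$ spaces [12]. Discrepancy methods give sparser approximations [13], but start from a known convex decomposition of the target. Siegel and Xu [14] bound the error of the orthogonal greedy algorithm by entropy numbers. Their result concerns linear spans and a known target in a Hilbert space. We use their comparison of volumes with covering numbers.

*4) Cutting planes and boosting.* Our algorithm combines the inscribed ellipsoid method [15] with entropy-regularized column generation [16]. In general, column generation needs order $\epsilon^{-2}$ calls [17]. Boosting over VC classes can use fewer calls if the output need not be a convex combination [18]. Whether small domains speed up nonsmooth optimization is asked in [19]. We understand that [20] answers this for $\ell_p$ geometries, which is related by duality to our Euclidean example. Our main result needs no such geometric assumption.

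**Table I.** Complexity for $\mathcal P^+$ with $n=1$, at gap and mean violation $\epsilon$. The sparsity number $\mathfrak s$ is defined in Section II-A. The last sample bound assumes additive gradient noise.

| Method | LMO calls | Samples | Slater's condition |
|---|---|---|---|
| H1-SFW [4] | $O(\epsilon^{-6})$ | $O(\epsilon^{-6})$ | needed |
| MOST-FW$^+$, trimmed or not [1] | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ | needed |
| H-SPIDER-FW [4] | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ | needed |
| **FT-FW$^+$** | $\tilde O(\mathfrak s)\le\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ | not needed |

### B. Contributions

- The Fully Trimmed FW algorithm (FT-FW) approximately satisfies every member of a finite constraint system using $\tilde O(\mathfrak s)$ LMO calls (Theorem 1).
- Its sampled version, FT-FW$^+$, solves $\mathcal P^+$ with a bound on the probability of violation (Theorem 2).
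- For every choice of atoms and constraint matrices, $\Omega(\mathfrak s)$ calls are necessary in the worst case, even with randomization (Theorem 3).
- We bound $\mathfrak s$ in Euclidean and combinatorial settings (Section IV).

These results count LMO calls and samples. Unlike the methods of [1], ours store their samples and atoms. They also solve auxiliary convex programs, which do not involve $\mathcal C$ and which we assume are solved exactly. We make no claim about running time.

Section II develops the algorithms and Section III analyzes them. Section IV gives applications, and Section V concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean or spectral, $\phi^*$ is the convex conjugate of $\phi$, and $\sigma_{\mathcal Z}$ is the support function of $\mathcal Z$. Maxima, square roots and inequalities of vectors are taken entrywise. We set $0/0=0\log0=0$. The symbol $\tilde O$ hides polylogarithmic factors.

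## II. Algorithm Development

The call $\mathrm{LMO}(\theta)$ returns a minimizer of $\langle\theta,\cdot\rangle$ over $\mathcal C$. Let $\mathcal A\subset\mathcal C$ contain all its possible answers, and let $\mathcal G$ contain all constraint matrices. For $\mathcal P$, take $\mathcal G=\{G\}$. The positive constants $L$, $D$ and $L_G$ bound the smoothness of $f$, the diameter of $\mathcal C$ and $\|G\|^2$, respectively.

### A. Performance Metrics

Let $x^\star$ be a solution and put $d_\xi(x)=\operatorname{dist}(G(\xi)x,\mathcal X(\xi))$. A point $x\in\mathcal C$ is *$(\epsilon,\delta,\beta)$-optimal* if

$$
f(x)-f(x^\star)\le\epsilon,\qquad \Pr_\xi\{d_\xi(x)>\delta\}\le\beta .
$$

For a finitely supported probability law $\pi$ on $\mathcal G$, define

$$
|z|_\pi^2=\frac L\epsilon\|z\|^2+\frac1{\delta^2}\mathbb E_{G\sim\pi}\|Gz\|^2,
\qquad
\kappa=\frac{LD^2}{\epsilon}+\frac{L_GD^2}{\delta^2}.
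$$

The diameter of $\mathcal C$ in each of these norms is at most $\sqrt\kappa$.

**Definition.** The *sparsity number* $\mathfrak s=\mathfrak s(\epsilon,\delta)$ is the least integer $s\ge1$ with the following property. For every $\pi$, every finite $\mathcal V\subset\mathcal A$ and every $x\in\operatorname{conv}\mathcal V$, some convex combination $x'$ of at most $s$ members of $\mathcal V$ satisfies $|x-x'|_\pi\le1$.

This definition asks only that sparse approximations exist, and only in mean square. The algorithm will find solutions whose largest violation is small.

### B. The Halving Step

The basic step acts on a function

$$
\Phi(x)=\phi(x)+\max_{i\le M}\operatorname{dist}(A_ix,\mathcal Z_i).
$$

Here $\phi$ is convex and $\ell$-smooth with $\ell=L/\epsilon$, the sets $\mathcal Z_i$ are nonempty, closed and convex, and $A_i=G_i/\Delta$ with $G_i\in\mathcal G$ and $\Delta\ge\delta$. Given $x_0\in\mathcal C$ with $\Phi(x_0)-\min_{\mathcal C}\Phi\le1$, the step reduces the gap to $1/2$.

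*Dual variables.* Let $\mathcal Y$ consist of all $y=(g,\lambda,p,\tau)$ such that $g\in\mathbb R^m$, $p$ is a probability vector in $\mathbb R^M$, $\lambda_i\in\mathbb R^n$ satisfies $\|\lambda_i\|\le p_i$, and $\tau\in[0,2]$. Put

$$
\theta(y)=g+\sum_iA_i^{\mathsf T}\lambda_i,\qquad
h(y)=\phi^*(g)+\sum_i\sigma_{\mathcal Z_i}(\lambda_i)-\langle\theta(y),x_0\rangle+\Phi(x_0).
$$

Conjugate duality gives

$$
\Phi(x)-\Phi(x_0)=\max_{y\in\mathcal Y}\{\langle\theta(y),x-x_0\rangle-h(y)\}. \tag{1}
$$

Taking $x=x_0$ shows that $h\ge0$. With $\eta=1/(16(1+\log M))$, define

$$
H(y)=h(y)+\tau+\eta\sum_i\Big(p_i\log(Mp_i)+\frac{\|\lambda_i\|^2}{p_i}\Big).
$$

The last term lies in $[0,1/16]$. Each atom $v_j$ defines a linear function

$$
a_j(y)=\langle\theta(y),v_j-x_0\rangle+\tau ,
$$

and we write $a^t=(a_1,\dots,a_t)$.

*Barrier.* For a $t\times t$ matrix $S\succ0$ and $a\in\mathbb R^t$, let

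$$
b(S,a)=\min\{\log\det S-\log\det E:\ 0\prec E\preceq S,\ \sqrt{E_{jj}}\le a_j\ \text{for all } j\}.
$$

It equals $+\infty$ unless $a>0$, and it equals $0$ when $t=0$. It measures the volume that a reference ellipsoid must lose to fit inside a box. Substituting $E=S^{1/2}Z^2S^{1/2}$ gives the convex program

$$
b(S,a)=\min\{-2\log\det Z:\ 0\prec Z\preceq I,\ \|ZS^{1/2}e_j\|\le a_j\ \text{for all } j\}. \tag{2}
$$

*Reference ellipsoid.* For weights $w\in\mathbb R_+^M$, define

$$
\langle z,z'\rangle_w=\ell\langle z,z'\rangle+\frac1\eta\sum_iw_i\langle A_iz,A_iz'\rangle,
$$

$$
S(w,t)=\frac{I}{256}+64\,\mathbf 1\mathbf 1^{\mathsf T}+\frac1q\big[\langle v_j-x_0,v_k-x_0\rangle_w\big]_{j,k\le t}.
$$

The parameter $q$ is a guess for the number of calls needed, up to a constant factor.

**Algorithm 1: Halve$(\Phi,x_0)$.** For $q=1,2,4,\dots$, start with no atoms and $w_0=0$. Set $T=512q$, and for $t=0,\dots,T$ do the following.

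1. Let $y_t=(g_t,\lambda_t,p_t,\tau_t)$ minimize $qH(y)+b(S(w_t,t),a^t(y))$ over $\mathcal Y$. Call the minimum $\Psi_t$.
2. Let $x_t$ minimize $\Phi$ over $\operatorname{conv}\{x_0,v_1,\dots,v_t\}$.
3. Call $v_{t+1}=\mathrm{LMO}(\theta(y_t))$.
4. Return $x_t$ if $\ \Phi(x_t)-\Phi(x_0)-\langle\theta(y_t),v_{t+1}-x_0\rangle+h(y_t)\le\frac12$.
5. Set $w_{t+1}=\max\{w_t,p_t\}$.

The minimum in step 1 is attained, since its objective is proper, closed and coercive. By (1), any returned point has gap at most $1/2$.

*Remark 1.* Trimming in [1] reuses one atom, whereas Algorithm 1 reuses all of them. The barrier chooses each query so that the next atom adds information. Step 5 learns which weighted Euclidean norm represents the maximum over constraints along the trajectory.

### C. FT-FW and FT-FW$^+$

Consider $M$ constraints $G_ix\in\mathcal X_i$, and let $V(x)=\max_i\operatorname{dist}(G_ix,\mathcal X_i)$. Problem $\mathcal P$ is the case $M=1$. Obtain any atom $\bar x$, and set $F=\|\nabla f(\bar x)\|D+LD^2$.

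**Algorithm 2: FT-FW.** Let $\Lambda_j=2^j\epsilon/\delta$ for $0\le j\le J=\lceil\log_2(1+F/\epsilon)\rceil$. The point $\hat x_j$ is computed, only when needed, by the following loop.

> Start from $x=\mathrm{LMO}(\nabla f(\bar x))$ and $\Delta=\delta(1+\kappa)$. While $\Delta>\delta$, replace $x$ by Halve$\big((f/\Lambda_j+V)/\Delta,\,x\big)$ and then halve $\Delta$. The final $x$ is $\hat x_j$.

1. If $V(\hat x_0)\le2\delta$, return $\hat x_0$.
2. Otherwise, find by bisection an index $j<J$ with $V(\hat x_j)>2\delta\ge V(\hat x_{j+1})$.
3. Return $\mu\hat x_j+(1-\mu)\hat x_{j+1}$, where $\mu V(\hat x_j)+(1-\mu)V(\hat x_{j+1})=2\delta$.

**FT-FW$^+$** draws $M$ independent constraints and forms the average $\hat f$ of $K$ independent objective samples. It then runs Algorithm 2 on these data.

## III. Convergence Analysis

**Assumption 1** (Smoothness). Each $f(\cdot,\xi)$ is convex and $L$-smooth on $\mathbb R^m$.

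**Assumption 2** (Compact domain). The set $\mathcal C$ is convex and compact, with diameter at most $D$.

**Assumption 3** (Bounded variance). On $\mathcal C$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 4** (Constraints). The constraint sets are closed and convex, $\|G\|^2\le L_G$ for all $G\in\mathcal G$, and the problem is feasible.

Compared with [1], smoothness is required on the whole space, and feasibility replaces Slater's condition.

The proof shows that every unsuccessful call raises either $\Psi_t$ or the log-determinant of $S$ by a constant. The first quantity is controlled by the second. The second is controlled by the sparsity number, because many nearly independent atoms would have a convex hull with no sparse approximation.

We need two preliminary lemmas, proved in Appendices A and B.

**Lemma 1.**

(a) $\mathfrak s\le\min\{m+1,\lceil\kappa\rceil\}$.

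(b) If $\mathfrak s>2k$ for an integer $k\ge1$, there are a law $\pi$ and atoms $v_0,\dots,v_k$ such that
$$\Big|\sum_jc_jv_j\Big|_\pi^2\ge\frac k2\|c\|^2\quad\text{whenever }\sum_jc_j=0.$$

(c) For $\varrho\ge1$, $\ \mathfrak s(\epsilon/\varrho^2,\delta/\varrho)\le18\varrho^2\,\mathfrak s(\epsilon,\delta)$.

In the next lemma, a superscript $-$ denotes deletion of the last coordinate, or of the last row and column.

**Lemma 2.**

(a) The function $b(S,\cdot)$ is nonnegative and convex. If $256S\succeq I$ and $a\ge1/16$, then $b(S,a)\le\log\det(256S)$.

(b) If $S\preceq\tilde S$, then $b(S^-,a^-)\le b(S,a)\le b(\tilde S,a)$.

(c) Suppose that the last entry of $a$ is nonpositive and that $z=a'-a$ satisfies $z^{\mathsf T}S^{-1}z\le1/4$. Then
$$
b\Big(S^-,\frac{a^-+a'^-}2\Big)\le\frac{b(S^-,a^-)+b(S,a')}2-\frac1{20}.
$$

### A. Convergence Analysis of FT-FW

Fix one value of $q$ in Algorithm 1, and put

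$$
\chi=1+\log_2T,\qquad \Gamma(w,t)=\log\det(256S(w,t)),\qquad\Gamma_t=\Gamma(w_t,t).
$$

Since $256S\succeq I$, the function $\Gamma$ is nonnegative and nondecreasing in both arguments.

Let $\mathcal J(y,y')=\frac12(H(y)+H(y'))-H(\frac{y+y'}2)$, and write $\lambda_i=p_iu_i$ with $\|u_i\|\le1$. Then

$$
\mathcal J(y,y')\ge\frac{\|g-g'\|^2}{8\ell}+\eta\sum_i\frac{(p_i-p_i')^2+2p_ip_i'\|u_i-u_i'\|^2}{4(p_i+p_i')}.
$$

The first term comes from the $1/\ell$-strong convexity of $\phi^*$. The entropy term follows from $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$. The remaining term is the exact midpoint gap of $\|\lambda_i\|^2/p_i$.

We also have $\|\lambda_i-\lambda_i'\|^2\le2(p_i-p_i')^2+2p_ip_i'\|u_i-u_i'\|^2$. Consequently,

$$
\mathcal J(y,y')\ge\frac\eta4\big\|\sqrt p-\sqrt{p'}\big\|^2, \tag{3}
$$

$$
16\,\mathcal J(y,y')\ge\frac{\|g-g'\|^2}{\ell}+\eta\sum_i\frac{\|\lambda_i-\lambda'_i\|^2}{w_i}\qquad\text{if }w\ge\max\{p,p'\}. \tag{4}
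$$

**Lemma 3.** The iterates of Algorithm 1 satisfy the following.

(a) $0\le\Psi_t\le q\big(\Phi(x_0)-\Phi(x_t)+\frac18\big)+\Gamma_t$.

(b) $\Psi_{k'}-\Psi_k\ge2q\,\mathcal J(y_k,y_{k'})$ for $k\le k'$.

(c) If $\Psi_t\le2q$, then $\|w_{t+1}\|_1\le9\chi^2/\eta$.

*Proof.* (a) Write $v_0=x_0$. By (1), the minimax theorem and coercivity, some $y$ satisfies

$$
\min_{0\le j\le t}\langle\theta(y),v_j-x_0\rangle-h(y)=\Phi(x_t)-\Phi(x_0).
$$

This equation does not involve $\tau$. Choose $\tau=\frac1{16}-\min_j\langle\theta(y),v_j-x_0\rangle$. Then $\tau\ge\frac1{16}$ and

$$
h(y)+\tau=\Phi(x_0)-\Phi(x_t)+\tfrac1{16}\le2,
$$

so $y\in\mathcal Y$. Moreover $a^t(y)\ge1/16$. Lemma 2(a) now gives the upper bound. The lower bound holds because $H,b\ge0$.

(b) By Lemma 2(b), the objective of step 1 at time $k$ is at most $\Psi_{k'}$ at the point $y_{k'}$. Evaluating it at the midpoint of $y_k$ and $y_{k'}$ gives

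$$
\Psi_k\le\tfrac12(\Psi_k+\Psi_{k'})-q\,\mathcal J(y_k,y_{k'}).
$$

(c) We use the Rademacher–Menshov argument. Each interval $[0,k]\subset[0,t]$ is a union of at most $\chi$ dyadic intervals. Hence

$$
\max_{k\le t}\big(\sqrt{p_{k,i}}-\sqrt{p_{0,i}}\big)^2\le\chi\sum_{\text{dyadic }[l,l']\subset[0,t]}\big(\sqrt{p_{l',i}}-\sqrt{p_{l,i}}\big)^2 .
$$

Sum over $i$. By (b) and (3), the intervals of any one length contribute at most $2\Psi_t/(q\eta)\le4/\eta$ to the sum on the right. There are at most $\chi$ lengths. Therefore

$$
\|w_{t+1}\|_1=\sum_i\max_{k\le t}p_{k,i}\le2+\frac{8\chi^2}\eta\le\frac{9\chi^2}\eta.\qquad\blacksquare
$$

Part (c) allows one Hilbert norm to replace the maximum over all constraints, at a logarithmic cost. We next use sparsity to bound determinants in that norm. Put

$$
\iota=\log\big(eM(1+\kappa)\big).
$$

**Lemma 4.** There is a power of two $q=O(\mathfrak s\,\iota^5)$ such that $\Gamma(w,t)\le q/4$ for all $t\le T$, all atoms $v_1,\dots,v_t$, and all $w\ge0$ with $\|w\|_1\le9\chi^2/\eta$.

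*Proof.* Let $\pi$ give $G_i$ probability $w_i/\|w\|_1$; take any law if $w=0$. Since $\Delta\ge\delta$, we have $\|z\|_w\le(3\chi/\eta)|z|_\pi$. Set

$$
\varrho=3\cdot2^{18}\chi/\eta,\qquad k_0=\lfloor18\varrho^2\mathfrak s\rfloor .
$$

By Lemma 1(c), every point of $\operatorname{conv}\{x_0,v_1,\dots,v_t\}$ is within $|\cdot|_\pi$-distance $1/\varrho$ of a point

$$
x_0+\sum_{l\le k_0}\mu_l(v_{j_l}-x_0),\qquad\mu_l\in[0,1].
$$

Rounding each $\mu_l$ down to a multiple of $1/(k_0\varrho\sqrt\kappa)$ costs at most another $1/\varrho$. The hull is therefore covered by at most

$$
\mathcal N=\big[T(1+k_0\varrho\sqrt\kappa)\big]^{k_0}
$$

balls of radius $r=2^{-17}$ in $\|\cdot\|_w$.

Let $W$ be the Gram matrix of the vectors $v_j-x_0$ in this inner product. For an index set $U$ of size $k\ge1$, the simplex spanned by $x_0$ and $\{v_j:j\in U\}$ has $k$-dimensional volume $\sqrt{\det W_U}/k!$. A $k$-dimensional ball of radius $r$ has volume at most $(18r^2/k)^{k/2}$. Thus

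$$
\det W_U\le\mathcal N^2(18kr^2)^k\le\mathcal N^2(18Tr^2)^k .
$$

Expanding in principal minors and using $T=512q$, we obtain

$$
\det\Big(I+\frac{256}qW\Big)\le\mathcal N^2\big(1+18\cdot2^{17}r^2\big)^T\le\mathcal N^2e^{q/8}.
$$

The rank-one term of $S$ adds at most $\log(1+2^{14}T)$ to the log-determinant. So it suffices that

$$
2\log\mathcal N+\log(1+2^{14}T)\le q/8 .
$$

Lemma 1(a) gives $\log\mathfrak s\le\iota$. The left side is then $O\big(\mathfrak s\,\iota^2\log^2T\,(\iota+\log T)\big)$. The inequality holds for the least power of two above $C\mathfrak s\,\iota^5$, if $C$ is a large absolute constant. $\blacksquare$

**Lemma 5.** Algorithm 1 returns after $O(\mathfrak s\,\iota^5)$ LMO calls.

*Proof.* The costs of successive guesses grow geometrically, so it suffices to show that the guess $q$ of Lemma 4 succeeds. Suppose that it does not.

We first claim that

$$
\Gamma_t\le q/4,\qquad\Psi_t\le2q\qquad(0\le t\le T). \tag{5}
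$$

We have $\Gamma_0=0$. The first bound at time $t$ implies the second by Lemma 3(a). The second implies the first at time $t+1$ by Lemmas 3(c) and 4. This proves (5).

Since the test in step 4 fails and $h(y_t)+\tau_t\le\Psi_t/q$, Lemma 3(a) gives

$$
a_{t+1}(y_t)<\Phi(x_t)-\Phi(x_0)+\frac{\Psi_t}q-\frac12\le\frac18+\frac14-\frac12<0. \tag{6}
$$

We now show that every $t\le T-2$ satisfies

$$
\Psi_{t+1}-\Psi_t\ge\frac1{128}\qquad\text{or}\qquad\Gamma_{t+2}-\Gamma_t\ge\log2. \tag{7}
$$

Assume that both inequalities fail. Put

$$
S=S(w_t,t+1),\quad \tilde S=S(w_{t+2},t+1),\quad a=a^{t+1}(y_t),\quad a'=a^{t+1}(y_{t+1}),\quad z=a'-a .
$$

By Lemma 3(b), $\mathcal J=\mathcal J(y_t,y_{t+1})$ satisfies $q\mathcal J\le1/256$. Also $w_{t+2}\ge\max\{p_t,p_{t+1}\}$. Inequality (4) and Cauchy–Schwarz give, for every $c\in\mathbb R^{t+1}$,

$$
\langle c,z\rangle\le4\sqrt{\mathcal J}\,\Big\|\sum_jc_j(v_j-x_0)\Big\|_{w_{t+2}}+2\Big|\sum_jc_j\Big|
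\le\sqrt{16q\mathcal J+\tfrac1{16}}\ \sqrt{c^{\mathsf T}\tilde Sc}.
$$

Hence $z^{\mathsf T}\tilde S^{-1}z\le1/8$.

Next, $S\preceq\tilde S$ and $\log\det\tilde S-\log\det S\le\Gamma_{t+2}-\Gamma_t<\log2$. All eigenvalues of $S^{-1}\tilde S$ are at least one, and their product is below two. Thus $\tilde S\preceq2S$, and $z^{\mathsf T}S^{-1}z\le1/4$.

By (6), Lemma 2(c) applies. Lemma 2(b) also gives $qH(y_{t+1})+b(S,a')\le\Psi_{t+1}$. Evaluating the objective at time $t$ at the midpoint of $y_t$ and $y_{t+1}$ yields

$$
\Psi_t\le\tfrac12(\Psi_t+\Psi_{t+1})-\tfrac1{20}.
$$

So $\Psi_{t+1}-\Psi_t\ge1/10$, a contradiction. This proves (7).

Both sequences are nonnegative and nondecreasing. Counting the two alternatives in (7) and using (5), we find

$$
T-1\le128\Psi_T+\frac{2\Gamma_T}{\log2}\le257q .
$$

This contradicts $T=512q$. $\blacksquare$

**Theorem 1.** Under Assumptions 1, 2 and 4, FT-FW returns $x\in\mathcal C$ with the following guarantees.

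(a) *Optimality gap:* $f(x)\le f(x^\star)+\epsilon$ for every $x^\star\in\mathcal C$ with $V(x^\star)=0$.

(b) *Constraint violation:* $\operatorname{dist}(G_ix,\mathcal X_i)\le2\delta$ for all $i\le M$.

(c) *LMO calls:* their number is
$$O\big(\mathfrak s(\epsilon,\delta)\,\iota^6\log\log(16+F/\epsilon)\big).$$

*Proof.* By smoothness and convexity, the starting point $x=\mathrm{LMO}(\nabla f(\bar x))$ has $f(x)-\min_{\mathcal C}f\le LD^2/2$. Feasibility gives $V(x)\le\sqrt{L_G}D$. Its gap for $f/\Lambda_j+V$ is therefore at most $\delta(1+\kappa)$.

In each call of Halve, $f/(\Lambda_j\Delta)$ is $\ell$-smooth because $\Lambda_j\Delta\ge\epsilon$. By induction, the gap never exceeds the current $\Delta$. After $O(\iota)$ halving steps it is at most $\delta$, so

$$
f(\hat x_j)-f(x^\star)\le\Lambda_j\big(\delta-V(\hat x_j)\big). \tag{8}
$$

If $\hat x_0$ is returned, (8) proves (a), and (b) is the test it passed.

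Otherwise, note that $f$ varies by at most $F$ on $\mathcal C$. Then (8) gives $V(\hat x_J)\le\delta+F/\Lambda_J\le2\delta$. Bisection can thus maintain a left endpoint with $V>2\delta$ and a right endpoint with $V\le2\delta$.

For $k\in\{j,j+1\}$, inequality (8) implies $f(\hat x_k)-f(x^\star)\le\Lambda_j(2\delta-V(\hat x_k))$. By convexity, the returned mixture satisfies $f(x)\le f(x^\star)$ and $V(x)\le2\delta$.

Only $O(\log(J+2))$ points $\hat x_j$ are computed, so Lemma 5 gives (c). $\blacksquare$

*Remark 2.* No Lagrange multiplier appears in the bound, and none need exist. The constants $L_G$ and $D$ appear explicitly only inside logarithms.

### B. Convergence Analysis of FT-FW$^+$

The passage from sampled to unseen constraints uses a PAC-Bayes margin bound in the style of [21]. Its proof is in Appendix C.

**Lemma 6.** Let $\beta,\nu\in(0,1]$ and

$$
M\ge\frac4\beta\Big(\frac{L_GD^2}{\delta^2}\Big(n+2\log\frac8\beta\Big)+\log\frac1\nu\Big). \tag{9}
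$$

With probability at least $1-\nu$ over $M$ independent constraints, every $x\in\mathcal C$ with $V(x)\le2\delta$ satisfies $\Pr_\xi\{d_\xi(x)>4\delta\}\le\beta$.

Write $\omega_K=D\sup_{\mathcal C}\|\nabla\hat f-\nabla f\|$ for the sampling error of the objective.

**Theorem 2.** Let Assumptions 1–4 hold, and let $M$ be the least integer satisfying (9). With probability at least $1-\nu$, FT-FW$^+$ returns an $(\epsilon+\omega_K,4\delta,\beta)$-optimal point. It makes

$$
\mathfrak s(\epsilon,\delta)\cdot\operatorname{polylog}(n,\kappa,1/\beta,1/\nu,F/\epsilon)
$$

LMO calls, where $F$ is computed from $\hat f$.

*Proof.* Almost surely, $x^\star$ satisfies all sampled constraints. Theorem 1 gives the call count, $V(x)\le2\delta$, and $\hat f(x)\le\hat f(x^\star)+\epsilon$. Integrating $\nabla f-\nabla\hat f$ along the segment from $x^\star$ to $x$ gives $f(x)-f(x^\star)\le\epsilon+\omega_K$. Now apply Lemma 6. $\blacksquare$

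*Remark 3.* Call the gradient noise *additive* if $\nabla f(x,\xi)-\nabla f(x)$ does not depend on $x$. This holds in all three applications of [1], and it gives $\mathbb E\omega_K\le\sigma D/\sqrt K$. In general, an $r$-net of $\mathcal C$ of size $N_r$ gives

$$
\mathbb E\omega_K\le D\big(2Lr+\sigma\sqrt{N_r/K}\big).
$$

Thus $\omega_K$ can always be made small without affecting the LMO bound. We do not claim a dimension-free bound on $K$ for general noise.

### C. A Matching Lower Bound

**Theorem 3.** Fix $L>0$, any set $\mathcal A$ of diameter at most $D$, and any family $\mathcal G$ with $\|G\|^2\le L_G$. Let $\beta\le\delta^2/(L_GD^2)$. There is an instance of $\mathcal P^+$ with matrices in $\mathcal G$, a deterministic $L$-smooth objective, and domain $\operatorname{conv}\mathcal V$ for a finite $\mathcal V\subset\mathcal A$, such that the following hold.

(a) No convex combination of fewer than $\mathfrak s(\epsilon,\delta)/72$ members of $\mathcal V$ is $(\epsilon,\delta,\beta)$-optimal.

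(b) The atoms admit arbitrarily small random perturbations, in extra coordinates that the objective and constraints ignore, for which every randomized algorithm making fewer than $\mathfrak s(\epsilon,\delta)/72$ LMO calls succeeds with probability zero.

*Proof.* (a) Let $s=\mathfrak s(4\epsilon,2\delta)$. By Lemma 1(c), $s\ge\mathfrak s(\epsilon,\delta)/72$. Choose $\pi$, $\mathcal V$ and $x^\star\in\operatorname{conv}\mathcal V$ that require $s$ atoms in the definition of $s$. Set

$$
f(x)=\frac L2\|x-x^\star\|^2,\qquad G(\xi)\sim\pi,\qquad\mathcal X(\xi)=\{G(\xi)x^\star\}.
$$

Every $(\epsilon,\delta,\beta)$-optimal point satisfies

$$
\frac L{4\epsilon}\|x-x^\star\|^2+\frac{\mathbb E_\pi\|G(x-x^\star)\|^2}{4\delta^2}\le\frac12+\frac{\delta^2+\beta L_GD^2}{4\delta^2}\le1 .
$$

It therefore needs at least $s$ atoms.

(b) Replace each $v\in\mathcal V$ by $(v,\zeta_v)$, where the $\zeta_v$ are independent and uniform in a small ball of $\mathbb R^{|\mathcal V|+1}$. The oracle returns these lifted atoms. Reveal everything except the $\zeta_v$ to the algorithm, and fix its random seed.

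For each possible sequence of returned indices, the output $(x,\zeta)$ is a function of the $\zeta_v$ in that sequence. Suppose that it is a convex combination giving positive weight to an unreturned atom $u$. Then $\zeta_u$ lies in the span of $\zeta$ and the other $\zeta_v$. This span is a proper subspace independent of $\zeta_u$, so the event has probability zero.

There are finitely many sequences. Almost surely, an output in the domain is thus a convex combination of returned atoms, and (a) applies. $\blacksquare$

*Remark 4.* By Lemma 1(c), constant factors in the tolerances change $\mathfrak s$ only by constant factors. Theorems 1–3 therefore identify the LMO complexity as $\tilde\Theta(\mathfrak s)$ for every pair $(\mathcal A,\mathcal G)$, in the stated range of $\beta$. The worst case ranges over objectives, constraint sets, laws and slightly perturbed subsets of atoms. An individual instance can be easier.

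## IV. Applications

Bounding the number of LMO calls now reduces to linear algebra.

**Proposition 1.**

(a) $\mathfrak s=O\big(1+LD^2/\epsilon+\sqrt{nL_G}\,D/\delta\big)$.

(b) Let $n=1$ and $\gamma\in[0,1/2]$. Suppose that, for every $r$, all $r\times r$ minors of the array $(Gv)_{G\in\mathcal G,v\in\mathcal A}$ are at most $(Br^\gamma)^r$ in absolute value. Then
$$\mathfrak s=O\big(1+LD^2/\epsilon+(B/\delta)^{1/(1-\gamma)}\big).$$

*Proof.* Suppose that $\mathfrak s>2k$ for an even integer $k=2r\ge8LD^2/\epsilon$. It suffices to bound $k$. Take $\pi$ and $v_0,\dots,v_k$ from Lemma 1(b).

The quadratic form $(L/\epsilon)\|\sum_jc_j(v_j-v_0)\|^2$ has trace at most $k^2/8$. So at most $r$ of its eigenvalues exceed $k/4$. On some $r$-dimensional subspace of zero-sum vectors, we therefore have

$$
\mathbb E_\pi\Big\|G\sum_jc_jv_j\Big\|^2\ge\frac{k\delta^2}4\|c\|^2 . \tag{10}
$$

(a) Let $U$ have columns $v_j-v_0$, and let $\Omega=\mathbb E_\pi G^{\mathsf T}G$. By (10), the nuclear norm of $\Omega^{1/2}U$ is at least $\delta k^{3/2}/4$. It is at most $\|\Omega^{1/2}\|_F\|U\|_F\le\sqrt{nL_Gk}\,D$. Hence $k\le4\sqrt{nL_G}D/\delta$.

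(b) Let $\pi$ give $G_i$ probability $\pi_i$. By (10) and Cauchy–Binet, the squared $r\times r$ minors of $(\sqrt{\pi_i}\,G_iv_j)$ sum to at least $(k\delta^2/4)^r$. By hypothesis, the sum is at most

$$
\binom{k+1}r\frac{(Br^\gamma)^{2r}}{r!}\le\Big(\frac{4eB^2r^{2\gamma}}r\Big)^r.
$$

Hence $k\le10Bk^\gamma/\delta$. $\blacksquare$

### A. Clustering and Sparsest Cut

These relaxations have linear objectives and scalar constraints. The following bound uses the error measures of [1].

**Corollary 1.** Let Assumptions 1–4 hold, with additive gradient noise and $\delta\le\sqrt{L_G}D$. Then FT-FW$^+$ attains expected gap $2\epsilon$ and mean violation $13\delta$ using

$$
\tilde O\Big(\frac{LD^2}\epsilon+\frac{\sqrt{nL_G}\,D}\delta\Big)\ \text{LMO calls}
\qquad\text{and}\qquad
\tilde O\Big(\frac{\sigma^2D^2}{\epsilon^2}+\frac{nL_GD^2}{\delta^2}\Big)\ \text{samples}.
$$

*Proof.* Take $K=1+\lceil\sigma^2D^2/\epsilon^2\rceil$, so the gap bound follows from Remark 3. Put $\rho=\sqrt{L_G}D/\delta$ and $j_0=\lceil\log_2\rho\rceil$.

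For $0\le j\le j_0$, apply Lemma 6 with tolerance $2^j\delta$, level $4^{-j}$ and failure probability $1/((j_0+1)\rho)$. A single sample size $M=\tilde O(n\rho^2)$ meets all these requirements. Since $d_\xi\le\rho\delta$ on $\mathcal C$, the common good event gives

$$
\mathbb E_\xi d_\xi(x)\le4\delta+\sum_{j\ge0}4\cdot2^j\delta\cdot4^{-j}=12\delta .
$$

The bad event adds at most $\delta$ to the expectation. Theorem 1 and Proposition 1(a) bound the calls. $\blacksquare$

For $n=1$ and $\delta=\epsilon$, this matches, up to logarithms, the optimal LMO order for smooth problems with no affine constraints at all [8], [9].

### B. Combinatorial Constraint Systems

Take $\epsilon=\delta$ and $LD^2=O(1)$, and suppose that the array $(Gv)$ has entries in $\{0,1\}$.

If the array is totally unimodular, Proposition 1(b) applies with $B=1$ and $\gamma=0$. FT-FW then needs $\tilde O(1/\delta)$ calls.

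Suppose instead that its rows, or its columns, have fixed VC dimension $d\ge2$. Matoušek's theorem [23] bounds the hereditary discrepancy of each $r\times r$ submatrix, or of its transpose, by $O_d(r^{1/2-1/(2d)})$. Every $r\times r$ matrix $Z$ satisfies $|\det Z|^{1/r}\le2\operatorname{herdisc}(Z)$ [22]. Proposition 1(b) therefore gives

$$
\tilde O_d\big(\delta^{-2d/(d+1)}\big)\ \text{LMO calls}.
$$

This improves on the general $\delta^{-2}$ order of column generation for every fixed $d$. The output remains a convex combination of atoms, and the algorithm is not told that the array has either structure.

## V. Conclusion

For $\mathcal P$ and $\mathcal P^+$, LMO calls can be trimmed down to the number of atoms needed to represent an approximate solution, up to logarithmic factors. This holds for arbitrary atoms and constraint families, needs no constraint qualification, and controls the probability of violation. The constants in our algorithm are large, and its work between oracle calls is substantial. Whether a one-sample method with little memory can approach the same count remains open.

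## Appendix A: Proof of Lemma 1

(a) The bound $m+1$ is Carathéodory's theorem. For the other bound, average $k$ independent atoms with mean $x$. The expected squared $|\cdot|_\pi$-error is at most $\kappa/k$.

(b) Choose $\pi$ and a convex combination $x=\sum_j\mu_jv_j$ that cannot be approximated to within distance one using $2k$ of these atoms. Define $\psi(u)=2u/k-u^2$ for $0\le u\le1/k$, and $\psi(u)=1/k^2$ for larger $u$. Minimize

$$
\Big|\sum_j(\alpha_j-\mu_j)v_j\Big|_\pi^2+\frac k2\sum_j\psi(\alpha_j)
$$

over probability vectors $\alpha$. Since $0\le\psi(u)\le2u/k$, the value at $\mu$ is at most one. A minimizer thus has error at most one, so it has more than $2k$ nonzero entries.

At most $k$ of these entries are at least $1/k$. Hence at least $k+1$ lie in $(0,1/k)$. For zero-sum perturbations $c$ of those entries, the objective is locally quadratic, with second-order term $|\sum_jc_jv_j|_\pi^2-\frac k2\|c\|^2$. This term must be nonnegative.

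(c) Let $k=\lfloor8\varrho^2\mathfrak s\rfloor+1$, and suppose that $\mathfrak s(\epsilon/\varrho^2,\delta/\varrho)>2k$. Part (b) gives $k+1$ atoms with

$$
\Big|\sum_jc_jv_j\Big|_\pi^2\ge\frac k{2\varrho^2}\|c\|^2\qquad\text{for all zero-sum }c .
$$

Take the barycenter of $2\mathfrak s$ of them. A convex combination of at most $\mathfrak s$ of these $2\mathfrak s$ atoms differs from it by coefficients $c$ with $\|c\|^2\ge1/(4\mathfrak s)$. Its squared error is at least $k/(8\varrho^2\mathfrak s)>1$, contrary to the definition of $\mathfrak s$. Finally, $2k\le18\varrho^2\mathfrak s$. $\blacksquare$

## Appendix B: Proof of Lemma 2

(a) Nonnegativity and convexity follow from (2). For the upper bound, take $E=I/256$.

(b) Call $\log\det S-\log\det E$ the *cost* of $E$. Every $0\prec E\preceq S$ has the form $(S^{-1}+P)^{-1}$ with $P\succeq0$, and its cost is $\log\det(I+P^{1/2}SP^{1/2})$. With $P$ fixed, decreasing $S$ decreases both $E$ and the cost. This proves the second inequality.

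For the first, $E\preceq S$ implies the same order for the leading blocks and for their Schur complements. So the cost of $E^-$ relative to $S^-$ is at most that of $E$ relative to $S$.

(c) We adapt the midpoint argument of [15]. Assume that the right side is finite, and let the dimension be $t+1$.

Write an optimizer for $b(S^-,a^-)$ as $((S^-)^{-1}+P)^{-1}$. Extend it to

$$
E=\big(S^{-1}+\operatorname{diag}(P,0)\big)^{-1}\preceq S .
$$

By the Schur complement formula, $E$ has the optimizer as its leading block and has the same cost. Let $E'$ be optimal for $b(S,a')$.

Choose an invertible $Q$ and a positive diagonal $B$ with $E'=QQ^{\mathsf T}$ and $E=QB^2Q^{\mathsf T}$. The vectors $q_j=Q^{\mathsf T}e_j$ satisfy $\|q_j\|\le a'_j$ for all $j$, and $\|Bq_j\|\le a_j$ for $j\le t$. Also,

$$
\log\det(QBQ^{\mathsf T})=\tfrac12(\log\det E+\log\det E').
$$

*Case 1: some diagonal entry of $B$ is at least 2.* Put $E_1=Q\big(\frac{I+B}2\big)^2Q^{\mathsf T}$. Then $E_1\preceq(E+E')/2\preceq S$, and $\sqrt{(E_1)_{jj}}\le(a_j+a_j')/2$ for $j\le t$. Moreover,

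$$
\frac{\det E_1}{\det(QBQ^{\mathsf T})}=\prod_k\frac{(1+B_{kk})^2}{4B_{kk}}\ge\frac98 .
$$

So the cost of $E_1$ is below the average cost by at least $\log(9/8)>1/20$. Deleting the last coordinate, as in (b), proves the claim.

*Case 2: $B\preceq2I$.* Put $u=Q^{-1}z$. Since $a_{t+1}\le0$,

$$
\langle q_{t+1},u\rangle=z_{t+1}\ge a'_{t+1}\ge\|q_{t+1}\| ,
$$

so $\|u\|\ge1$. Define

$$
E_2=QBQ^{\mathsf T}+\tfrac14zz^{\mathsf T},\qquad S_2=S+\tfrac14zz^{\mathsf T}.
$$

Then $E_2\preceq S_2$, because $QBQ^{\mathsf T}\preceq(E+E')/2$. For $j\le t$,

$$
(E_2)_{jj}\le a_ja_j'+\tfrac14(a_j'-a_j)^2=\tfrac14(a_j+a_j')^2 .
$$

The rank-one terms change the determinants by the factors

$$
\frac{\det E_2}{\det(QBQ^{\mathsf T})}=1+\frac{u^{\mathsf T}B^{-1}u}4\ge\frac98,
\qquad
\frac{\det S_2}{\det S}\le\frac{17}{16}.
$$

The cost of $E_2$ relative to $S_2$ is thus below the average cost by at least $\log(18/17)>1/20$. Delete the last coordinate and apply (b) with $S^-\preceq S_2^-$. $\blacksquare$

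## Appendix C: Proof of Lemma 6

For $z\in\mathbb R^m$, let $r(z)=\Pr_\xi\{d_\xi(z)>3\delta\}$, and let $N(z)$ count the sampled constraints with $d_{\xi_i}(z)>3\delta$. Independence gives $\mathbb Ee^{Mr(z)/2-N(z)}\le1$.

Let $\mu_x$ be the Gaussian law with mean $x$ and covariance $\varsigma^2I$, where

$$
\varsigma=\frac{\delta}{\sqrt{L_G}\big(\sqrt n+\sqrt{2\log(8/\beta)}\big)}.
$$

By Markov's inequality, $\int e^{Mr/2-N}\,d\mu_{x^\star}\le1/\nu$ with probability at least $1-\nu$. On this event, the Donsker–Varadhan inequality gives, for all $x\in\mathcal C$,

$$
\frac M2\int r\,d\mu_x\le\int N\,d\mu_x+\frac{D^2}{2\varsigma^2}+\log\frac1\nu\le\int N\,d\mu_x+\frac{M\beta}4 .
$$

The last step uses (9).

By Gaussian concentration, $\mu_x\{z:\|G(z-x)\|>\delta\}\le\beta/8$ for each $G\in\mathcal G$. If $V(x)\le2\delta$, it follows that $\int N\,d\mu_x\le M\beta/8$. It also follows that

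$$
\int r\,d\mu_x\ge\tfrac78\Pr_\xi\{d_\xi(x)>4\delta\}.
$$

Hence this probability is at most $6\beta/7$. $\blacksquare$

## References

[1] Z. Akhtar and K. Rajawat, "Zeroth and first order stochastic Frank-Wolfe algorithms for constrained optimization," arXiv:2107.06534, 2021.

[2] A. Yurtsever, O. Fercoq, F. Locatello, and V. Cevher, "A conditional gradient framework for composite convex minimization with applications to semidefinite programming," *ICML*, 2018.

[3] F. Locatello, A. Yurtsever, O. Fercoq, and V. Cevher, "Stochastic Frank-Wolfe for composite convex minimization," *NeurIPS*, 2019.

[4] M.-L. Vladarean, A. Alacaoglu, Y.-P. Hsieh, and V. Cevher, "Conditional gradient methods for stochastically constrained convex minimization," *ICML*, 2020.

[5] G. Dresdner, M.-L. Vladarean, G. Rätsch, F. Locatello, V. Cevher, and A. Yurtsever, "Faster one-sample stochastic conditional gradient method for composite convex minimization," *AISTATS*, 2022.

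[6] K. Asgari and M. J. Neely, "Nonsmooth projection-free optimization with functional constraints," arXiv:2311.11180, 2023.

[7] K.-H. Giang-Tran and S. Shafiee, "Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems," arXiv:2609.35275, 2026.

[8] M. Jaggi, "Revisiting Frank-Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[9] G. Lan, "The complexity of large-scale convex programming under a linear optimization oracle," arXiv:1309.5550, 2013.

[10] G. Braun, S. Pokutta, and D. Zink, "Lazifying conditional gradient algorithms," *ICML*, 2017.

[11] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[12] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," *ICML*, 2017.

[13] V. Reis and T. Rothvoss, "Approximate Carathéodory bounds via discrepancy theory," preprint, 2022.

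[14] J. W. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[15] S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh, "The method of inscribed ellipsoids," *Soviet Math. Dokl.*, vol. 37, 1988.

[16] M. K. Warmuth, K. A. Glocer, and S. V. N. Vishwanathan, "Entropy regularized LPBoost," *ALT*, 2008.

[17] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Comput.*, vol. 44, 2015.

[18] N. Alon, A. Gonen, E. Hazan, and S. Moran, "Boosting simple learners," *STOC*, 2021.

[19] C. Guzmán, "Open problem: The oracle complexity of smooth convex optimization in nonstandard settings," *COLT*, 2015.

[20] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "The first-order oracle complexity of Lipschitz convex optimization in nondual settings," preprint, 2026. Cited from memory; not used in any proof.

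[21] J. Langford and J. Shawe-Taylor, "PAC-Bayes and margins," *NeurIPS*, 2002.

[22] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[23] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.
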